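# Exclusivity preference and optimal splits of power-divergence criteria: short proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shih's two families of splitting criteria for binary classification trees, $C(\lambda)$ and $D(\lambda)$ with $\lambda>-1$, are revisited. Their exclusivity preference property is derived from the fact that a cell of a contingency table cannot exceed its margin. The optimal splits for $C(\lambda)$, when all splits are allowed, are then found by reuniting one class at a time. Shih's description of the optimal splits for $D(\lambda)$ is proved for $\lambda=1$ and $\lambda\ge2$. For $-1<\lambda<1$, it is shown to hold among splits that keep every class whole, and to be false in general without this restriction.

*Keywords:* Classification tree, exclusivity preference, optimal split, power divergence

## 1 Introduction

Several authors have asked which splits a given criterion favors. Taylor and Silverman (1993) introduced the exclusivity preference property. Breiman (1996) used convexity to reduce the search for an optimal split to splits that keep classes whole. Shih (1999) built two families of criteria from the power divergences of Read and Cressie (1988). His main results state that both families have the exclusivity preference property, and describe their optimal splits.

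Related inequalities are known in information theory, where $C(\lambda)$ is a mutual $f$-information. Such a quantity is at most the $f$-entropy, as follows from the data-processing inequality, and it is convex in the channel (Masiha, Gohari and Yassaee, 2022, Theorems 5(iii) and 4(ii)).

Here the upper bound behind exclusivity preference, together with its case of equality, is obtained by comparing each cell with its margin. This step needs no optimization, convexity or data processing. The comparison is classical for the chi-squared statistic (Cramér, 1946) and for mutual information (Cover and Thomas, 2006), and it turns out to cover every $\lambda>-1$ at once.

Notation is fixed in Section 2. Exclusivity preference is proved in Section 3, and optimal splits are found in Section 4. Theorems 1–4 are numbered as in Shih (1999). The first three are proved at full strength. The first part of the fourth needs a restriction, as the examples in Section 5 show. Section 6 concludes. No result from the cited works is used in the proofs.

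## 2 Criteria as weighted sums

Consider a node with $J\ge2$ classes in positive proportions $\mathbf p=(p_1,\dots,p_J)$. Absent classes contribute nothing and are dropped. A *split* sends a fraction $t_j\in[0,1]$ of class $j$ to subnode $L$ and the rest to subnode $R$, leaving neither empty. Subnode $k\in\{L,R\}$ has relative size $\pi_k$ and class proportions $\mathbf p_k=(p_{1k},\dots,p_{Jk})$, so that

$$\pi_Lp_{jL}=p_jt_j,\qquad \pi_Rp_{jR}=p_j(1-t_j).\tag{1}$$

The split is *exclusive* if every $t_j$ is 0 or 1, that is, if $\sum_jp_{jL}p_{jR}=0$. The proofs below apply unchanged when the $t_j$ are limited to the fractions available in a finite sample.

Fix $\lambda>-1$. For $r>0$, put

$$\ell(r)=\frac{r^\lambda-1}{\lambda(\lambda+1)},$$

read as $\log r$ when $\lambda=0$. This function is strictly increasing, and $\ell(1)=0$.

**Definition 1** (Shih, 1999) The power divergence of a probability vector $\mathbf u$ from $\mathbf p$ is

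$$I(\mathbf u)=\sum_{j:\,u_j>0}u_j\,\ell(u_j/p_j),$$

and the two families of criteria are

$$C(\lambda)=\pi_LI(\mathbf p_L)+\pi_RI(\mathbf p_R),\qquad D(\lambda)=\pi_L\pi_R\,C(\lambda).$$

Note that $I(\mathbf u)=\sum_jp_jf(u_j/p_j)$, where $f(r)=r\ell(r)$ and $f(0)=0$. The function $f$ is continuous on $[0,\infty)$, with $f''(r)=r^{\lambda-1}>0$ for $r>0$. Hence $I$ is strictly convex. By Jensen's inequality, $I(\mathbf u)\ge f(1)=0=I(\mathbf p)$.

## 3 Exclusivity preference

**Definition 2** (Taylor and Silverman, 1993) *Exclusivity preference* requires two things of a criterion.

1. Among splits with a given value of $\pi_L\pi_R$, every exclusive split maximizes it.
2. Every split with $\mathbf p_L=\mathbf p_R=\mathbf p$ minimizes it.

For $0<\alpha<1$, put

$$g(\alpha)=\alpha\,\ell\Big(\frac1\alpha\Big)+(1-\alpha)\,\ell\Big(\frac1{1-\alpha}\Big),\qquad h(\alpha)=\alpha(1-\alpha)g(\alpha).$$

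Both functions are positive and symmetric about $1/2$.

**Theorem 1** For every $\lambda>-1$, $C(\lambda)$ has the exclusivity preference property. More precisely,

$$0\le C(\lambda)\le g(\pi_L),\tag{2}$$

and the upper bound is attained if and only if the split is exclusive.

**Proof.** By (1), $p_{jk}/p_j\le1/\pi_k$, with equality exactly when class $j$ lies wholly in $k$. Since $\ell$ is strictly increasing,

$$I(\mathbf p_k)=\sum_{j:\,p_{jk}>0}p_{jk}\,\ell(p_{jk}/p_j)\le\ell(1/\pi_k),$$

with equality exactly when every class present in $k$ lies wholly in $k$. Multiplying by $\pi_k$ and adding gives the upper bound and its case of equality. The product $\pi_L\pi_R$ determines the pair $\{\pi_L,\pi_R\}$ and hence $g(\pi_L)$, so condition 1 holds. The lower bound and condition 2 follow from $I\ge0=I(\mathbf p)$. ∎

Shih's proof instead maximizes the contribution of each class as a function of $p_{jL}$. Those separate maxima still have to be reconciled with the constraint $\sum_jp_{jL}=1$. No such step arises above.

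**Theorem 2** For every $\lambda>-1$, $D(\lambda)$ has the exclusivity preference property. More precisely, $0\le D(\lambda)\le h(\pi_L)$, and the upper bound is attained if and only if the split is exclusive.

**Proof.** Multiply (2) by $\pi_L\pi_R$, which preserves both cases of equality. ∎

## 4 Optimal splits

A split is *optimal* if it maximizes the criterion over all splits. An exclusive split is *most balanced* if it minimizes $|\pi_L-1/2|$ among exclusive splits. Write $m=\min_jp_j$. A split *isolates a smallest class* if one subnode consists of a single whole class of proportion $m$.

Shih infers from Theorem 1 that optimal splits are exclusive. That theorem, however, compares only splits with the same subnode sizes, and for given sizes there may be no exclusive split. The next lemma supplies the missing step for $C(\lambda)$. Its idea is the convexity argument of Breiman (1996). Moving just one class makes the inequality strict and avoids differentiating the criterion.

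**Lemma 1** If $0<t_j<1$, then one of the replacements $t_j=0$ and $t_j=1$ gives a split with strictly larger $C(\lambda)$.

**Proof.** Write $t=t_j$, and mark the two replacements by superscripts 0 and 1. An emptied subnode contributes zero to each sum below. By (1), for $k\in\{L,R\}$,

$$\pi_k\mathbf p_k=(1-t)\pi_k^0\mathbf p_k^0+t\pi_k^1\mathbf p_k^1,\qquad \pi_k=(1-t)\pi_k^0+t\pi_k^1.$$

Thus $\mathbf p_k$ is a weighted mean of $\mathbf p_k^0$ and $\mathbf p_k^1$, and convexity of $I$ gives

$$\pi_kI(\mathbf p_k)\le(1-t)\pi_k^0I(\mathbf p_k^0)+t\pi_k^1I(\mathbf p_k^1).$$

Some subnode contains a class other than $j$. For that subnode both weights are positive and $\mathbf p_k^0\ne\mathbf p_k^1$, so the inequality is strict. Adding over $k$ gives $C<(1-t)C^0+tC^1$. Hence $\max(C^0,C^1)>C\ge0$. The better replacement leaves neither subnode empty, since its value would otherwise be $I(\mathbf p)=0$. ∎

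**Theorem 3** The optimal splits for $C(\lambda)$ are exactly

1. the most balanced exclusive splits, if $-1<\lambda<1$;
2. all exclusive splits, if $\lambda=1$;
3. the splits that isolate a smallest class, if $\lambda>1$.

**Proof.** By at most $J$ uses of Lemma 1, every nonexclusive split is beaten by one of the finitely many exclusive splits. For these, $C(\lambda)=g(\pi_L)$, and we may label the subnodes so that $\pi_L\le1/2$. Now

$$g'(\alpha)=(1-\lambda)\Big\{\ell\Big(\frac1\alpha\Big)-\ell\Big(\frac1{1-\alpha}\Big)\Big\}\tag{3}$$

has the sign of $1-\lambda$ on $(0,1/2)$. So $\pi_L$ must be as large as possible if $\lambda<1$, is immaterial if $\lambda=1$, and must take its least value $m$ if $\lambda>1$. ∎

Shih states the first part of the next theorem for all splits. Section 5 shows that this is false for every $\lambda\in(-1,1)$.

**Theorem 4** The following hold for $D(\lambda)$.

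1. If $-1<\lambda\le1$, its maximizers among exclusive splits are exactly the most balanced ones. If $\lambda=1$, these are also exactly the optimal splits.
2. If $\lambda\ge2$, the optimal splits are exactly those that isolate a smallest class.

**Proof.** For part 1, an exclusive split has $D(\lambda)=h(\pi_L)$. By (3), $h$ is strictly increasing on $(0,1/2]$ when $\lambda\le1$, which gives the first claim.

When $\lambda=1$, we have $2I(\mathbf u)=\sum_j(u_j-p_j)^2/p_j$, and (1) gives

$$2D(1)=\sum_jp_j(t_j-\pi_L)^2=\sum_jp_jt_j^2-\Big(\sum_jp_jt_j\Big)^2.$$

This is a quadratic in each $t_j$ with leading coefficient $p_j(1-p_j)>0$, and it vanishes if a subnode is empty. So the conclusion of Lemma 1 holds for $D(1)$, and the second claim follows.

For part 2, write $\beta=1-\alpha$. Then

$$\lambda(\lambda+1)h(\alpha)=(\alpha\beta)^{2-\lambda}\big(\alpha^{\lambda-1}+\beta^{\lambda-1}\big)-\alpha\beta.\tag{4}$$

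For $\lambda\ge2$, both factors of the first term are positive and nonincreasing on $(0,1/2]$. Hence $h$ is strictly decreasing there.

Take any split, labeled so that $\pi_L\le1/2$. If $\pi_L\ge m$, Theorem 2 gives $D(\lambda)\le h(\pi_L)\le h(m)$, with equality throughout exactly when the split isolates a smallest class. If $\pi_L<m$, Theorem 3 gives $D(\lambda)\le\pi_L\pi_R\,g(m)<h(m)$. ∎

**Remark.** Shih also extends part 1 to $1<\lambda<\lambda_0$, where $\lambda_0\approx1.793$ is the first zero above 1 of $q(\lambda)=2^\lambda(\lambda-2)(\lambda+1)+2$. Among exclusive splits, this follows from (4).

Put $s=2-\lambda\in(0,1)$ and $\alpha=(1-u)/2$ with $0\le u<1$. The right side of (4) becomes

$$2^{-s-1}\{(1+u)(1-u)^s+(1-u)(1+u)^s\}-(1-u^2)/4,$$

an even power series in $u$. The coefficient of $u^2$ is $q(\lambda)/8$, which is negative for $1<\lambda<\lambda_0$. For $n\ge2$, the coefficient of $u^{2n}$ is $2^{-s}\{\binom s{2n}-\binom s{2n-1}\}<0$. So $h$ is strictly increasing on $(0,1/2]$. No claim is made here about optimality for $D(\lambda)$ over all splits when $1<\lambda<2$.

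## 5 Examples

Two examples show that $D(\lambda)$ can prefer to divide a class. The first is numerical, and the second covers every $\lambda\in(-1,1)$. Each has two classes, so there is only one exclusive split, up to exchanging the subnodes.

### 5.1 Ten objects

Take $\lambda=0$ and a node with one object of class 1 and nine of class 2. The table lists the class counts in each subnode and the values of the criteria.

| | $L$ | $R$ | $\pi_L\pi_R$ | $C(0)$ | $D(0)$ |
|---|---|---|---|---|---|
| Split A | (1, 0) | (0, 9) | 0.09 | 0.3251 | 0.02926 |
| Split B | (1, 1) | (0, 8) | 0.16 | 0.1865 | 0.02983 |

Split A is the exclusive split, but $D(0)$ ranks Split B above it.

### 5.2 A rare class

Fix $-1<\lambda<1$ and let $\mathbf p=(\varepsilon,1-\varepsilon)$ with $0<\varepsilon<1/2$. As $\varepsilon\to0$, the exclusive split has

$$D(\lambda)/\varepsilon=(1-\varepsilon)g(\varepsilon)\to0,$$

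because $\lambda<1$.

Now take the split with $\pi_R=1/2$ in which $R$ contains only class 2. Since $I(\mathbf p_L)\ge0$,

$$\frac{D(\lambda)}{\varepsilon}\ge\frac1{8\varepsilon}\,\ell\Big(\frac1{1-\varepsilon}\Big)\to\frac{\ell'(1)}8=\frac1{8(\lambda+1)}>0.$$

So the exclusive split is not optimal once $\varepsilon$ is small. With $\varepsilon=1/N$ and $N$ large and even, both splits occur in a sample of $N$ objects.

## 6 Conclusions

For every $\lambda>-1$, the exclusivity preference of both families comes from the inequality $p_{jk}/p_j\le1/\pi_k$ and the nonnegativity of the divergence. Reuniting divided classes and reading the sign of (3) then gives all optimal splits for $C(\lambda)$.

Exclusivity preference alone does not force an optimal split to be exclusive. For $D(\lambda)$, optimal splits are exclusive when $\lambda=1$ or $\lambda\ge2$, but need not be when $-1<\lambda<1$.
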